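# A CONCAVITY-FREE PROOF OF THE D-OPTIMALITY CONDITIONS FOR MEASUREMENT SCHEDULING IN A SENSOR NETWORK

Claude

*Autonomous unpublished manuscript*

The purpose of this note is to simplify the proof of the equivalence theorem of Patan and Kowalów (2018), which characterizes D-optimal schedules of scanning sensors by one condition per time stage. The set of sites may be finite or compact, the local information matrices are continuous and of any rank, and some schedule is assumed to have a non-singular information matrix. The usual sufficiency proofs rest on a global determinant inequality: either the concavity of the log-determinant, or the arithmetic–geometric mean inequality for eigenvalues. Here that ingredient is replaced by the expansion of one square. The same expansion shows that the optimal information matrix is unique and, with the Cauchy–Schwarz inequality, gives a rule for discarding sites. For one stage, this rule implies the removal theorem of the same paper. An example shows that the latter needs correction when there are two stages.

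**Keywords:** D-optimality, equivalence theorem, experimental design, sensor scheduling, removal of support points.

## 1. Introduction

When the parameters of a spatio-temporal system are estimated from a sensor network, the measurement effort must be shared among the sites at each stage of the experiment. Patan and Kowalów (2018) choose the shares so as to maximize the determinant of the Fisher information matrix (FIM). Their main result, Theorem 1 there and below, is the optimality test on which their distributed algorithm is built. A second theorem is meant to identify sites which can be switched off.

The test descends from the equivalence theorem of Kiefer and Wolfowitz (1960), which Whittle (1973) extended to concave criteria. Versions for designs with a prescribed marginal and for several simultaneous designs were given by Cook and Thibodeau (1980) and Prus (2020), respectively. In such theorems, necessity follows from a first-order expansion. The substantial step is sufficiency, where a local condition must force a global maximum.

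The proofs known to us take this step with a global inequality for determinants. Most use the concavity of $\log\det$, as do the recent accounts by Cui (2026) and Li (2026). Patan and Kowalów (2018) use it tacitly after their Eqn. (A8). The shortest alternative diagonalizes a matrix and applies the arithmetic–geometric mean inequality to its eigenvalues, as Ball (1992) does with the semi-axes in the related problem of John's ellipsoid.

No such inequality is needed. We write the first-order condition at the candidate and at a true maximizer, and add the two. The result says that a squared norm is at most zero, and this forces the two information matrices to coincide. The proof thus needs no concavity, eigenvalues, inequality of means or auxiliary lemmas.

The individual ingredients are known. Adding two first-order conditions is the standard uniqueness argument for variational inequalities (Kinderlehrer and Stampacchia, 1980). The resulting quantity is, up to a factor, the symmetric divergence between two centred normal laws (Kullback, 1959). It occurs in Lemma A6 of Patan and Kowalów (2018), who extend the work of Pronzato (2003) and bound it using concavity. Closest to our argument is that of Harman and Pronzato (2007). For one stage, they deduce the same two trace inequalities from the equivalence theorem and then analyse eigenvalues. Our contribution is to reverse that order: the two inequalities, combined into a square, prove the equivalence theorem itself. The same square also replaces the four lemmas which Patan and Kowalów use for the removal of sites.

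Section 2 describes the model. The optimality conditions are stated in Section 3 and the removal rule in Section 4. Section 5 contains the counterexample, and Section 6 concludes. Complete proofs are collected in the Appendix.

**Notation.** The cone of symmetric non-negative definite $m\times m$ matrices is $\mathbb S^m_+$, the identity matrix is $I_m$, and $C^{-\mathsf T}=(C^{-1})^{\mathsf T}$. We use the inner product $\langle U,V\rangle=\operatorname{trace}(U^{\mathsf T}V)$ and its norm $\|\cdot\|$. The unit mass at $x$ is $\delta_x$.

## 2. Scanning observations and their information matrix

Let a system with $s$ outputs depend on $m$ parameters, and let the horizon $[0,t_f]$ be divided into stages $T_1,\dots,T_K$. The admissible sites form a non-empty compact subset $X$ of a Euclidean space. For a sensor network, $X$ is finite. If $G(x,t)\in\mathbb R^{s\times m}$ is the continuous matrix of output sensitivities, then site $x$ supplies at stage $k$ the information

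$$
\Upsilon_k(x)=\frac1{t_f}\int_{T_k}G^{\mathsf T}(x,t)G(x,t)\,\mathrm dt. \tag{1}
$$

We use only the fact that each $\Upsilon_k:X\to\mathbb S^m_+$ is continuous.

A *design* is a tuple $\xi=(\xi_1,\dots,\xi_K)$ of Borel probability measures on $X$, and $\Xi(X)$ is the set of all designs. The FIM of $\xi$ is

$$
M(\xi)=\sum_{k=1}^K M_k(\xi_k),\qquad M_k(\xi_k)=\int_X\Upsilon_k(x)\,\xi_k(\mathrm dx). \tag{2}
$$

Call $\xi$ *regular* if $M(\xi)$ is non-singular. Throughout, we assume that a regular design exists, since otherwise the optimality conditions cannot be formulated.

## 3. Stagewise conditions for optimality

With the convention $\log 0=-\infty$, the scheduling task is as follows.

**Problem 1.** Maximize $\Psi[M(\xi)]=\log\det M(\xi)$ over $\xi\in\Xi(X)$.

For a regular design, put

$$
\phi_k(x,\xi)=\operatorname{trace}\big[M^{-1}(\xi)\Upsilon_k(x)\big],\qquad
\varsigma_k(\xi)=\operatorname{trace}\big[M^{-1}(\xi)M_k(\xi_k)\big], \tag{3}
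$$

and define the stage gaps and the total gap by

$$
\epsilon_k(\xi)=\max_{x\in X}\phi_k(x,\xi)-\varsigma_k(\xi),\qquad
\epsilon(\xi)=\sum_{k=1}^K\epsilon_k(\xi). \tag{4}
$$

**Theorem 1.** (Patan and Kowalów, 2018) *Under the assumptions of Section 2, these two properties of a design $\xi^\star$ are equivalent:*

*(i) $\xi^\star$ solves Problem 1;*

*(ii) $\xi^\star$ is regular and $\max_{x\in X}\phi_k(x,\xi^\star)=\varsigma_k(\xi^\star)$ for $k=1,\dots,K$.*

*Proof.* Given in Appendix A1. ∎

**Remark 1.** The proof also shows that all optimal designs have the same FIM, a fact usually derived from strict concavity.

**Remark 2.** Beyond matrix arithmetic and linearity of the integral, three facts are used:

- A continuous function on a compact set of matrices attains its maximum.
- $\det(I_m+\alpha H)=1+\alpha\operatorname{trace}H+O(\alpha^2)$, directly from the definition of the determinant.
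- Every matrix in $\mathbb S^m_+$ equals $FF^{\mathsf T}$ for some square $F$, by completing squares.

## 4. Removal of non-informative sites

The square which proves Theorem 1 also measures how far a non-optimal design is from the optimum. For $\epsilon\ge0$, let

$$
d(\epsilon)=1+\frac{\epsilon}{2}-\frac{\sqrt{\epsilon(4+\epsilon)}}{2} \tag{5}
$$

be the function used by Pronzato (2003). The roots of $(z-1)^2=\epsilon z$ are $d(\epsilon)$ and $1/d(\epsilon)$. The function $d$ is positive and strictly decreasing, with $d(0)=1$.

**Theorem 2.** *Under the assumptions of Section 2, let $\xi$ be regular, let $\xi^\star$ be optimal, and put $d=d(\epsilon(\xi))$. Every support point $x$ of $\xi_k^\star$ satisfies*

$$
\phi_k(x,\xi)\ \ge\ d\,\varsigma_k(\xi^\star)\ \ge\ d^2\max_{y\in X}\phi_k(y,\xi). \tag{6}
$$

*Proof.* Given in Appendix A2. ∎

The last member of (6) depends only on the current design. Any site whose sensitivity $\phi_k(x,\xi)$ falls below it may be discarded at stage $k$.

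**Remark 3.** In our notation, Theorem 2 of Patan and Kowalów (2018) discards $x$ at stage $k$ when

$$
\phi_k(x,\xi)<\varsigma_k(\xi)\,d\big(s\,\epsilon_k(\xi)\big). \tag{7}
$$

Here we read all quantities at the current design, as in their Eqn. (A31). For $K=1$ we have $\varsigma_1(\xi)=\varsigma_1(\xi^\star)=m$. Hence (6) proves their rule in that case, and allows $s$ to be replaced by 1. For $K=2$, the rule (7) can fail, as shown in Section 5.

**Remark 4.** We do not claim that (6) is sharp. For one stage and rank-one information matrices, Harman and Pronzato (2007) found the best bound depending only on $m$ and $\epsilon$. Removal rules for the closely related stratified designs were developed by Harman (2014).

## 5. Two-stage example

Take $m=K=2$, $X=\{a,b\}$ and

$$
\begin{aligned}
\Upsilon_1(a)&=\operatorname{diag}(1,0), & \Upsilon_1(b)&=\operatorname{diag}(0,1),\\
\Upsilon_2(a)&=\operatorname{diag}(0,7), & \Upsilon_2(b)&=\operatorname{diag}(5,3).
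\end{aligned}
$$

These matrices arise from (1) with $s=1$ and $T_k=[k-1,k]$. To obtain $\Upsilon_k(x)=\operatorname{diag}(u,v)$, set $G(x,t)=2(\sqrt u\sin\pi t,\ \sqrt v\sin2\pi t)$ on $T_k$. This function is continuous at $t=1$, where both pieces vanish. Table 1 lists the sensitivities of two designs.

Table 1. Information matrices and sensitivities.

| Design | FIM | $\phi_1(a)$ | $\phi_1(b)$ | $\phi_2(a)$ | $\phi_2(b)$ |
|---|---|---|---|---|---|
| $\xi^\star=(\delta_b,\delta_b)$ | $\operatorname{diag}(5,4)$ | $1/5$ | $1/4$ | $7/4$ | $7/4$ |
| $\xi=(\delta_a,\delta_a)$ | $\operatorname{diag}(1,7)$ | $1$ | $1/7$ | $1$ | $38/7$ |

By Theorem 1, $\xi^\star$ is optimal. All optimal designs share its FIM, and hence its sensitivities. Since $1/5<1/4$, each of them puts all its first-stage weight on $b$.

For the design $\xi$, however, $\epsilon_1(\xi)=0$ and $\varsigma_1(\xi)=1$. Thus (7) reads $1/7<1$ and discards $b$ at the first stage. The failure persists if $\epsilon_1(\xi)$ is replaced by the largest or the total gap, because both equal $31/7$ and $d(31/7)>d(36/7)=1/7$. It also persists if, instead, the factor $\varsigma_1(\xi)$ in (7) is replaced by $\varsigma_1(\xi^\star)=1/4$.

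The published derivation has two gaps. Its Eqn. (A31) equates the contribution of one stage with a trace which sums over all stages. Its last inequality involves $\varsigma_k(\xi^\star)$, which may differ from $\varsigma_k(\xi)$ when $K>1$. Theorem 2 accounts for both points.

## 6. Concluding remarks

The stagewise optimality conditions follow from a first-order inequality and the non-negativity of a square. If the concavity of $\log\det$ is granted without proof, the classical argument for Theorem 1 is of similar length. The simplification is that no result of that kind has to be proved or cited, and that the one identity taking its place also gives uniqueness of the optimal FIM and a valid removal rule. The identity relies on the form of the D-optimality criterion, and other criteria have not been considered here.

## Appendix

### A1. Proof of Theorem 1

Let $\mathfrak M\subset\mathbb S^m_+$ be the closure of $\{M(\eta):\eta\in\Xi(X)\}$. It is convex because $M$ is affine, and compact because the $\Upsilon_k$ are bounded. Let $Q$ be any maximizer of $\det$ on $\mathfrak M$. A regular design exists, so $\det Q>0$. For $S\in\mathfrak M$ and $0<\alpha\le1$,

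$$
1\ge\frac{\det[Q+\alpha(S-Q)]}{\det Q}=1+\alpha\big[\operatorname{trace}(Q^{-1}S)-m\big]+O(\alpha^2).
$$

Letting $\alpha\downarrow0$ gives

$$
\operatorname{trace}(Q^{-1}S)\le m\qquad\text{for all }S\in\mathfrak M. \tag{A1}
$$

Now let $\xi$ be regular and $R=M(\xi)$. Since $\varsigma_k(\xi)$ is the $\xi_k$-mean of $\phi_k(\cdot,\xi)$, each $\epsilon_k(\xi)$ is non-negative. Thus $\xi$ satisfies (ii) exactly when $\epsilon(\xi)=0$. Moreover, $\operatorname{trace}[R^{-1}M(\eta)]=\sum_k\int_X\phi_k(x,\xi)\,\eta_k(\mathrm dx)$ is largest when each $\eta_k$ is concentrated at a maximizer of $\phi_k(\cdot,\xi)$. As $\sum_k\varsigma_k(\xi)=m$, we obtain

$$
\max_{S\in\mathfrak M}\operatorname{trace}(R^{-1}S)=m+\epsilon(\xi). \tag{A2}
$$

Write $R=AA^{\mathsf T}$ and $Q=BB^{\mathsf T}$ with $A$ and $B$ invertible, and put $C=A^{-1}B$. Expanding the square, and then using (A2) with $S=Q$ and (A1) with $S=R$, we get

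$$
\|C-C^{-\mathsf T}\|^2=\operatorname{trace}(R^{-1}Q)+\operatorname{trace}(Q^{-1}R)-2m\le\epsilon(\xi). \tag{A3}
$$

*(i) ⇒ (ii).* If $\xi$ is optimal, it is regular and we may take $Q=R$. Then (A1) and (A2) give $\epsilon(\xi)=0$.

*(ii) ⇒ (i).* If $\epsilon(\xi)=0$, then (A3) gives $CC^{\mathsf T}=I_m$. Hence $Q=ACC^{\mathsf T}A^{\mathsf T}=R$, and $\xi$ is optimal. ∎

### A2. Proof of Theorem 2

Keep the notation above, with $Q=M(\xi^\star)$ and $\epsilon=\epsilon(\xi)$. For any $y\in X$, write $\Upsilon_k(y)=FF^{\mathsf T}$ and $V=B^{-1}F$. Then

$$
r:=\phi_k(y,\xi)=\|CV\|^2,\qquad q:=\phi_k(y,\xi^\star)=\|V\|^2 .
$$

The Cauchy–Schwarz inequality, the bound $\|UV\|\le\|U\|\,\|V\|$ and (A3) give

$$
(r-q)^2=\big\langle CV,\,(C-C^{-\mathsf T})V\big\rangle^2\le\epsilon\,rq .
$$

Since $d+1/d=2+\epsilon$, this says that $(r-dq)(r-q/d)\le0$. Therefore

$$
d\,\phi_k(y,\xi^\star)\le\phi_k(y,\xi)\le d^{-1}\phi_k(y,\xi^\star)\qquad\text{for all }y\in X. \tag{A4}
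$$

By Theorem 1, the maximum of the continuous function $\phi_k(\cdot,\xi^\star)$ equals its $\xi_k^\star$-mean $\varsigma_k(\xi^\star)$. The function therefore takes this value at every support point $x$ of $\xi_k^\star$. The left inequality of (A4) at $y=x$ is then the first inequality of (6). Maximizing the right inequality of (A4) over $y$ and multiplying by $d^2$ gives the second. ∎
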